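\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\join}{\mathit{Join}}
\newcommand{\capa}{\mathit{cap}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of the Near-Optimal Parallel Load\\
for Joining Binary Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ketsman, Suciu, and Tao showed that a natural join of a constant number of
binary relations, with distinct schemes and $m \ge p^3$ tuples in total, can be
computed on $p$ machines of the massively parallel computation (MPC) model in
constant rounds with load $\tO(m/p^{1/\rho})$ with high probability. Here $\rho$
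is the fractional edge covering number of the join. We give a short,
self-contained proof of this theorem. Our algorithm, which like theirs uses
shared random bits, needs only $m \ge p^2$. It takes five rounds, always returns
the exact result, and has load $O((m/p^{1/\rho})\log^2 m)$ with high
probability. It does not divide the join into subproblems: one rule routes all
the tuples, and one batch of membership tests supplies what the rule leaves out.
The proof consists of a greedy choice of shares, the Chinese remainder theorem,
and the Chernoff bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

A parallel join algorithm must bring the constituents of every result tuple
together on some machine, without sending too much to any machine. Hashing does
this well when no value is frequent. Frequent values are the source of nearly
all the complications in the known optimal algorithms, which split the input
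according to frequencies and prepare a separate plan for each part. This paper
shows that, for binary relations, the splitting is unnecessary.

\subsection{Problem Definition}\label{sec:problem}

\noindent\textbf{Joins.}
A \emph{tuple} over a set of attributes assigns a value to each of them. A
\emph{relation} is a finite set of tuples over a common attribute set, called
its \emph{scheme}. A \emph{simple binary join} is a set $\Q$ of relations whose
schemes are distinct and have two attributes each. Its result $\join(\Q)$
consists of the tuples over all the attributes of $\Q$ whose projection on the
scheme of $R$ lies in $R$, for every $R \in \Q$. The \emph{input size} is
$m = \sum_{R \in \Q}|R|$. The number of relations is a constant, and a value
occupies one word.

\head{Computation Model.}
We use the MPC model as set up in \cite{kst22}. Each of $p$ machines starts with
$O(m/p)$ input tuples. In a \emph{round}, the machines compute locally, at no
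cost, and then exchange messages. The \emph{load} of a round is the maximum
number of words that one machine receives, and the load of an algorithm is the
sum over its rounds. In the end, each tuple of $\join(\Q)$ must be output by at
least one machine, and nothing else may be output. As in
\cite[proof of Lemma~3.2]{kst22}, the machines share random bits that are
independent of the input, so they can evaluate common random hash functions. The
notation $\tO(\cdot)$ suppresses factors polylogarithmic in $m$ and $p$.

\subsection{Previous Results}\label{sec:previous}

The starting point of the area is the one-round hypercube algorithm
\cite{au11,bks17}. It gives each attribute a \emph{share}, arranges the machines
in a grid with the shares as side lengths, and hashes values to coordinates.
Koutris, Beame, and Suciu \cite{kbs16} established a worst-case lower bound of
$\Omega(m/p^{1/\rho})$ on the load of constant-round algorithms, where $\rho$ is
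the fractional edge covering number (Section~\ref{sec:graphs}).

Ketsman and Suciu \cite{ks17} matched this bound, up to a polylogarithmic
factor, for all simple binary joins. Tao \cite{t20} simplified their algorithm,
and the two works led to the article \cite{kst22}, whose Theorem~6.2 is the
statement we reprove. That proof creates a residual query for every
configuration of heavy values, reduces it by semi-joins, and allocates machines
to it. An \emph{isolated cartesian product theorem}, derived from the AGM bound
\cite{agm13} and combined with a structure theorem for fractional edge packings,
shows that $p$ machines are enough.

Two later algorithms handle relations of any arity and recover the bound for
binary ones. Aamer and Ketsman's PAC algorithm \cite{ak25} uses a finer
partition by frequency. The $\kappa$-Join algorithm of Frisk, Fan, and Koutris
\cite{ffk26} gives the simplest earlier proof known to us, and is the closest to
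ours. It partitions the input into polylogarithmically many instances with
uniformized degrees. For each instance, it builds shares from a sequence of
minimum fractional vertex covers and finds ``guard'' relations. It then forms
intermediate joins with the help of a relation of heavy values, and runs the
hypercube algorithm on the intermediate results. The load is
$\tO(m/p^{1/\kappa})$ for a parameter $\kappa$, which is shown separately to
equal $\rho$ on binary joins.

\subsection{Our Contributions}\label{sec:ours}

We prove that a simple binary join with $m \ge p^2$ can be answered in five
rounds, with load $O((m/p^{1/\rho})\log^2 m)$ with high probability
(Theorem~\ref{thm:main}). The output is correct for all outcomes of the random
bits. This implies \cite[Theorem~6.2]{kst22}, which assumes $m \ge p^3$.

The contribution is the simplicity of the proof. In contrast to \cite{kst22}, it
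has no configurations, residual queries, or machine allocation, and it uses
neither the AGM bound nor the theory of edge packings. In contrast to
\cite{ffk26}, it has no partition of the input, no vertex covers, and no
intermediate joins to be redistributed. It also does not invoke the load
analysis of the hypercube algorithm. Apart from elementary probability and the
Chinese remainder theorem, everything it needs is proved in
Sections~\ref{sec:graphs}--\ref{sec:alg}. Unlike \cite{ak25,ffk26}, we treat
binary relations only.

\head{Overview of Our Techniques.}
Each machine hosts a constant number of \emph{cells}. Every value has a random
\emph{score} at every cell, capped at $m$ divided by the value's frequency. A
cell receives the input tuples whose two scores multiply to at least
$p^{1/\rho}$. It also receives the few values whose scores reach their caps,
which we call \emph{pivots}. It then asks, for each pivot and each value it has
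seen, whether the two form an input tuple.

To show that a given result tuple is found, we choose hypercube shares tailored
to that one tuple. Scores are defined by divisibility, with a different prime
for each attribute, so the Chinese remainder theorem provides a cell at which
every value of the tuple scores at least its share. The shares thus occur only
in the analysis, and the algorithm never computes them.

\subsection{Remarks}

Several ideas used here come from earlier work. Shares are due to Afrati and
Ullman \cite{au11}. Raising shares until frequencies stop them is central to
\cite{ffk26}, and Lemma~\ref{lem:shares} can be viewed as an elementary
counterpart, for graphs, of Lemmas~4.10 and~4.11 there. Our membership tests do
the job of the semi-joins in \cite{kbs16,ks17,kst22} and of the guards in
\cite{ffk26}, but after the tuples have been routed. The use of coprime bases is
borrowed from Halton's sequence \cite{h60}, where the Chinese remainder theorem
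shows that one point set meets all large boxes, whatever their shape
\cite{rt96}. Exposing the hash values of one attribute at a time, as in
Lemma~\ref{lem:small}, is a standard way to analyze the hypercube algorithm
(cf.\ \cite{bks17}). To our knowledge, the new element is the routing rule that
serves all choices of shares at once.

\section{Query Graphs and the Chernoff Bound}\label{sec:graphs}

A simple binary join $\Q$ defines a graph $(\V,\E)$ whose vertices are the
attributes and whose edges are the schemes. A \emph{fractional edge covering} is
a function $W:\E\to[0,1]$ with $\sum_{e \ni X}W(e) \ge 1$ for every $X \in \V$.
The \emph{fractional edge covering number} $\rho$ is the minimum of
$\sum_e W(e)$ over all such $W$; clearly $\rho \ge 1$. Throughout, we set
\[
  \lambda = p^{1/(2\rho)}
  \qquad\text{and}\qquad
  L = m/\lambda^2 = m/p^{1/\rho}.
\]
We assume $m \ge p^2$ and, as one machine needs no communication, $p \ge 2$.
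Hence
\begin{equation}\label{eq:L}
  L \;\ge\; m/p \;\ge\; \sqrt m \;\ge\; p.
\end{equation}

\head{Degrees.}
We tag each value with its attribute, so that different attributes have no value
in common, and we consider only values that occur in the input. An input tuple
is then a pair $\{x,y\}$ of values, and the pair determines the tuple's
relation. The \emph{degree} $\deg(x)$ is the number of input tuples, over all
relations, that contain $x$. The degrees of all values sum to $2m$, and those of
the values of one attribute sum to at most $m$. The \emph{cap} of $x$ is
\[
  \capa(x) = m/\deg(x) \in [1,m].
\]

\head{High Probability.}
A bound holds \emph{with high probability} (w.h.p.) if, for every constant $c$,
it fails with probability at most $m^{-c}$ once the constant in its $O(\cdot)$
is large enough. By the union bound, polynomially many (in $m$) such bounds hold
together w.h.p. We need just one form of the Chernoff bound.

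\begin{lem}\label{lem:chernoff}
If $Z$ is a sum of independent random variables with values in $[0,b]$, then
$Z = O(\Ex[Z] + b\log m)$ w.h.p.
\end{lem}

\begin{proof}
Let $Z=\sum_j Z_j$. Since $2^z \le 1+z$ on $[0,1]$, we have
$\Ex[2^{Z/b}] \le \prod_j(1+\Ex[Z_j]/b) \le e^{\Ex[Z]/b} \le 2^{2\Ex[Z]/b}$.
Markov's inequality gives $\Pr[Z \ge 2\Ex[Z] + cb\log_2 m] \le m^{-c}$.
\end{proof}

\section{A Fundamental MPC Algorithm}\label{sec:count}

Our only subroutine is counting by hashing, which is folklore. A \emph{key} is
an object of $O(1)$ words.

\begin{lem}\label{lem:count}
Suppose that each machine holds a list of at most $N$ keys and asks about at
most $N$ keys. In two rounds, each machine can learn how often each key it asks
about occurs in all the lists together. The answers are always correct, and the
load is $O(N + p\log m)$ w.h.p.
\end{lem}

\begin{proof}
With fresh shared random bits, give every key an independent, uniformly random
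\emph{home} machine. For each distinct key that it holds or asks about, a
machine sends the key, its local count (possibly 0), and its own id to the key's
home. The home adds up the counts and returns the total to each sender.

The first round has at most $2pN$ messages, and at most $p$ for any one key. The
number that reach a fixed machine is therefore a sum of independent variables in
$[0,p]$, one per key, with expectation at most $2N$. Lemma~\ref{lem:chernoff}
gives the bound. In the second round, a machine receives at most $2N$ replies.
\end{proof}

\section{A Join Computation Framework}\label{sec:framework}

Section~\ref{sec:cells} assigns a part of the input to each of $O(p)$ cells.
Section~\ref{sec:cover} shows that every result tuple can be assembled in some
cell, and Section~\ref{sec:small} shows that the cells are small.

\subsection{Cells and Scores}\label{sec:cells}

Assign the first $|\V|$ primes to the attributes, one prime $q_X$ to each
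$X \in \V$. Their product $C = \prod_X q_X$ is a constant. The \emph{cells} are
the integers $1,\dots,Cp$.

Let $M_X$ be the least power of $q_X$ that is at least $m$ (powers always
include $q_X^0=1$). For every attribute $X$ and every value $x$ of $X$, choose
$h(x) \in \{0,\dots,M_X-1\}$ uniformly and independently. The \emph{score} of
$x$ at cell $i$ is
\[
  a_i(x) = \min\bigl\{\capa(x),\ \gcd(i-h(x),\,M_X)\bigr\}.
\]
For each cell $i$, define
\begin{align*}
  S_i &= \{\text{input tuples } \{x,y\} : a_i(x)\,a_i(y) \ge \lambda^2\},\\
  P_i &= \{\text{values } x : a_i(x) = \capa(x)\}.
\end{align*}
The members of $P_i$ are the \emph{pivots} of the cell. A value is \emph{known}
to the cell if it is a pivot or occurs in a tuple of $S_i$. Finally, define
\[
  T_i = \{\text{input tuples } \{x,y\} :
          x \in P_i \text{ and $y$ is known to cell $i$}\}.
\]

\subsection{Covering the Join Result}\label{sec:cover}

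Suppose that each attribute $X$ has a bound $c_X \ge 1$ and a real \emph{share}
$s_X \in [1,c_X]$. Call $X$ \emph{saturated} if $s_X=c_X$, and call an edge
$\{X,Y\}$ \emph{tight} if $s_Xs_Y=\lambda^2$.

\begin{lem}\label{lem:shares}
For any bounds $c_X \ge 1$, there are shares $s_X \in [1,c_X]$ such that
\begin{enumerate}
  \item[(1)] every unsaturated attribute belongs to a tight edge;
  \item[(2)] every edge between two unsaturated attributes is tight;
  \item[(3)] $\prod_{X \in \V} s_X \le p$.
\end{enumerate}
\end{lem}

\begin{proof}
Start with $s_X = \min\{c_X,\lambda\} \ge 1$. These shares satisfy
\begin{equation}\label{eq:feasible}
  s_X \le c_X \ \text{ for all } X \in \V,
  \qquad
  s_Xs_Y \le \lambda^2 \ \text{ for all } \{X,Y\} \in \E.
\end{equation}
Visit the attributes once each, in any order, and raise the share of the visited
attribute as far as \eqref{eq:feasible} permits. After its visit, an attribute
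is saturated or belongs to a tight edge. This remains so because shares never
decrease, which proves (1). An attribute that ends unsaturated must have started
at $\lambda$, so its share is at least $\lambda$. With \eqref{eq:feasible}, this
proves (2). For (3), take a fractional edge covering $W$ of total weight $\rho$.
As all shares are at least 1,
\[
  \prod_{X \in \V} s_X
  \;\le\; \prod_{X \in \V} s_X^{\sum_{e \ni X}W(e)}
  \;=\; \prod_{e=\{X,Y\} \in \E}(s_Xs_Y)^{W(e)}
  \;\le\; \lambda^{2\rho} \;=\; p. \qedhere
\]
\end{proof}

For a result tuple $u$, write $u_X$ for its value on attribute $X$.

\begin{lem}\label{lem:cover}
For every choice of $h$ and every $u \in \join(\Q)$, there is a cell $i$ such
that $\{u_X,u_Y\} \in S_i \cup T_i$ for all $\{X,Y\} \in \E$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:shares} with $c_X = \capa(u_X)$, and let $n_X$ be the least
power of $q_X$ that is at least $s_X$. Because $1 \le s_X \le m$, the number
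$n_X$ is at most $q_Xs_X$ and divides $M_X$. The numbers $n_X$ are pairwise
coprime, and by (3) their product is at most $Cp$. The Chinese remainder theorem
thus yields a cell $i$ with
\[
  i \equiv h(u_X) \pmod{n_X} \qquad\text{for all } X \in \V.
\]
At this cell, $a_i(u_X) \ge \min\{c_X,n_X\} \ge s_X$ for every $X$.
Consequently, $\{u_X,u_Y\} \in S_i$ whenever $\{X,Y\}$ is tight, and
$u_X \in P_i$ whenever $X$ is saturated. By (1), all the values of $u$ are known
to the cell. By (2), an edge $\{X,Y\}$ that is not tight has a saturated
endpoint, so the input tuple $\{u_X,u_Y\}$ belongs to $T_i$.
\end{proof}

\head{\emph{Example.}}
Let the query graph be a triangle on $\mathtt{A},\mathtt{B},\mathtt{C}$ plus the
edge $\{\mathtt{A},\mathtt{D}\}$, so that $\rho=2$ and $p=\lambda^4$. Consider a
result tuple $(\mathtt{a},\mathtt{b},\mathtt{c},\mathtt{d})$ in which
$\mathtt{a}$ is frequent, with cap $\lambda^{1/2}$, while the other caps are at
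least $\lambda^2$. The shares start as $(\lambda^{1/2},\lambda,\lambda,\lambda)$.
Only the last one can be raised, and it becomes $\lambda^{3/2}$. Attribute
$\mathtt{A}$ is saturated, and the tight edges are $\{\mathtt{B},\mathtt{C}\}$
and $\{\mathtt{A},\mathtt{D}\}$. At the cell found above, $S_i$ contains
$\{\mathtt{b},\mathtt{c}\}$ and $\{\mathtt{a},\mathtt{d}\}$. As $\mathtt{a}$ is
a pivot, $T_i$ contains $\{\mathtt{a},\mathtt{b}\}$ and
$\{\mathtt{a},\mathtt{c}\}$.

\subsection{The Size of a Cell}\label{sec:small}

\begin{lem}\label{lem:small}
W.h.p., every cell $i$ has $|P_i| = O(\log m)$ and $|S_i| = O(L\log m)$.
\end{lem}

\begin{proof}
Fix $i$ and write $a(x)$ for $a_i(x)$. The scores of different values are
independent. Let $x$ be a value of $X$, let $t>0$, and let $n$ be the least
power of $q_X$ that is at least $t$. The event $a(x) \ge t$ requires that $n$
divide $M_X$ and that $h(x) \equiv i \pmod n$. Using also $a(x) \le m$, we get
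\begin{equation}\label{eq:score}
  \Pr[a(x) \ge t] \le \frac1t,
  \qquad
  \Ex[a(x)] \le \int_0^m \min\{1,1/t\}\,dt = 1+\ln m.
\end{equation}
In particular, $|P_i|$ is a sum of independent indicators with expectation at
most $\sum_x \deg(x)/m = 2$. By Lemma~\ref{lem:chernoff}, it is $O(\log m)$
w.h.p.

For $S_i$, it suffices to bound $|S_i \cap R|$ for one relation $R$, say with
scheme $\{X,Y\}$. Let $x$ range over the values of $X$ and $y$ over those of
$Y$. Define
\begin{align*}
  Z_x &= \bigl|\{y : \{x,y\} \in R,\ a(x)\,a(y) \ge \lambda^2\}\bigr|,\\
  B_x &= \bigl|\{y : \{x,y\} \in R,\ \capa(x)\,a(y) \ge \lambda^2\}\bigr|,\\
  F   &= \textstyle\sum_y \deg(y)\,a(y)/\lambda^2.
\end{align*}
Then $|S_i \cap R| = \sum_x Z_x$ and $Z_x \le B_x$. The variables $B_x$ and $F$
depend only on the scores $a(y)$. We bound them with \eqref{eq:score} and
Lemma~\ref{lem:chernoff}:
\begin{itemize}
  \item $B_x$ is a sum of independent indicators with expectation at most
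  $\deg(x)\,\capa(x)/\lambda^2 = L$. So w.h.p.\
  $\max_x B_x = O(L+\log m)$, which is $O(L)$ by \eqref{eq:L}.
  \item The terms of $F$ are independent, and they lie in $[0,L]$ because
  $a(y) \le \capa(y)$. As $\sum_y \deg(y) \le m$, we have
  $\Ex[F] \le L(1+\ln m)$. So w.h.p.\ $F = O(L\log m)$.
\end{itemize}
Condition on any scores $a(y)$ for which both bounds hold. Each $Z_x$ is now a
function of $a(x)$ alone. The $Z_x$ are thus independent and bounded by $O(L)$,
and by \eqref{eq:score} their sum has expectation
\[
  \sum_{\{x,y\} \in R}\Pr\Bigl[a(x) \ge \frac{\lambda^2}{a(y)}\Bigr]
  \;\le\; \sum_{\{x,y\} \in R}\frac{a(y)}{\lambda^2}
  \;\le\; F \;=\; O(L\log m).
\]
Lemma~\ref{lem:chernoff} gives $\sum_x Z_x = O(L\log m)$ w.h.p. A union bound
over the relations and the cells completes the proof.
\end{proof}

\section{An MPC Join Algorithm}\label{sec:alg}

Each machine hosts $C$ of the cells, and $h$ is read from the shared random
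bits. The algorithm delivers $S_i \cup T_i$ to the host of cell $i$ in three
steps. The load bounds below hold w.h.p.\ and use \eqref{eq:L}.

\head{Step 1.}
Each machine lists the values in its input tuples, with repetitions, and learns
their degrees by Lemma~\ref{lem:count}. At the same time, it tells every machine
how many tuples it stores, so that all learn $m$. This takes two rounds and load
$O(m/p + p\log m) = O(L\log m)$. A machine can now compute the score of each of
its values at every cell.

\head{Step 2.}
For every cell $i$, each machine sends to the host of $i$ those of its tuples
that are in $S_i$, and one copy of each of its values that is in $P_i$. A cell
receives at most $|S_i| + p\,|P_i|$ items. By Lemma~\ref{lem:small}, this round
has load $O(L\log m)$.

\head{Step 3.}
For every pivot $x$ of cell $i$ and every value $y \ne x$ known to that cell,
the host asks whether $\{x,y\}$ is an input tuple. The positive answers form
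$T_i$. By Lemma~\ref{lem:small}, a cell asks at most
\[
  |P_i|\cdot(|P_i|+2|S_i|) = O(L\log^2 m)
\]
questions. Lemma~\ref{lem:count}, with the initially stored tuples as the lists
of keys, answers all of them in two rounds with load $O(L\log^2 m)$.

\medskip
Finally, the host of each cell $i$ evaluates the join locally on $S_i \cup T_i$.
This set contains only input tuples, so everything output belongs to
$\join(\Q)$. By Lemma~\ref{lem:cover}, all of $\join(\Q)$ is output. We have
proved:

\begin{thm}\label{thm:main}
Let $\Q$ be a simple binary join with input size $m \ge p^2$ and fractional edge
covering number $\rho$. In the MPC model of Section~\ref{sec:problem}, $p$
machines can compute $\join(\Q)$ in five rounds. The output is always correct.
For every constant $c>0$, the load is
\[
  O\Bigl(\frac{m}{p^{1/\rho}}\,\log^2 m\Bigr)
\]
with probability at least $1-m^{-c} \ge 1-p^{-c}$, where the hidden constant
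depends only on $c$ and the number of attributes.
\end{thm}

\section{Concluding Remarks}\label{sec:conclusion}

One routing rule and one batch of membership tests suffice to join binary
relations with near-optimal load. We close with two observations on the other
results of \cite{kst22}. Neither is needed for Theorem~\ref{thm:main}.

\begin{itemize}
\item It is remarked in \cite{kst22} that the techniques of \cite{hyt19} extend
the range of $p$ to $p \le m^{1-\epsilon}$, for any constant $\epsilon>0$. The
same is true here, with $O(1)$ rounds in place of five. Suppose that each
machine holds at most $N$ records, each with a key and a weight, where
$N \ge p^{\epsilon}$. The sum-by-key and multi-numbering primitives of
\cite{hyt19} tell every record the total weight of its key, and number the
records of each key consecutively, in $O(1)$ rounds with load $O(N)$. The first
replaces Lemma~\ref{lem:count}, a question being a record of weight 0. The
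second selects one occurrence of each value, so that a pivot reaches a cell only
once in Step~2. The terms $p\log m$ then disappear from the load. The rest of
the proof uses \eqref{eq:L} only through $L \ge m/p = \Omega(\log m)$, which
still holds.

\item The isolated cartesian product theorem
\cite[Theorems~5.1 and~5.4]{kst22} also has a short proof by degrees. Let $H$
and $J$ be disjoint sets of attributes such that all neighbors of attributes in
$J$ lie in $H$. For $X \in H$, let $D_X$ be a set of at most $\ell$ values of
$X$, where $\ell \ge 1$. For $\eta \in \prod_{X \in H}D_X$ and $Y \in J$, let
$r_Y(\eta)$ count the values of $Y$ that form an input tuple with $\eta_X$ for
every neighbor $X$ of $Y$. Let $W$ be a fractional edge packing, that is, a
nonnegative edge weighting with total at most 1 at each vertex, and give
non-edges weight 0. Put $w_X = \sum_{Y \in J}W(\{X,Y\}) \le 1$.

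Since $r_Y(\eta)/m \le \deg(\eta_X)/m \le 1$ for every neighbor $X$ of $Y$, we
have $r_Y(\eta)/m \le \prod_{X \in H}(\deg(\eta_X)/m)^{W(\{X,Y\})}$. Multiplying
over $Y$, summing over $\eta$, and applying H\"older's inequality with
$\sum_{x \in D_X}\deg(x) \le m$ gives
\[
  \sum_\eta\prod_{Y \in J}r_Y(\eta)
  \;\le\; m^{|J|}\prod_{X \in H}\sum_{x \in D_X}
          \Bigl(\frac{\deg(x)}{m}\Bigr)^{w_X}
  \;\le\; m^{|J|}\,\ell^{\,|H|-\sum_{X \in H}w_X}.
\]
Their inequality follows by taking $\ell$ to be their heavy parameter and $D_X$
to be the heavy values on $X$, because $\sum_X w_X$ is the total weight of the
vertices in $J$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ak25}
H.~Aamer and B.~Ketsman.
PAC: Computing join queries with semi-covers.
In \emph{ICDT}, pages 6:1--6:20, 2025.

\bibitem{au11}
F.~N. Afrati and J.~D. Ullman.
Optimizing multiway joins in a map-reduce environment.
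\emph{IEEE Transactions on Knowledge and Data Engineering},
23(9):1282--1298, 2011.

\bibitem{agm13}
A.~Atserias, M.~Grohe, and D.~Marx.
Size bounds and query plans for relational joins.
\emph{SIAM Journal on Computing}, 42(4):1737--1767, 2013.

\bibitem{bks17}
P.~Beame, P.~Koutris, and D.~Suciu.
Communication steps for parallel query processing.
\emph{Journal of the ACM}, 64(6):40:1--40:58, 2017.

\bibitem{ffk26}
S.~Frisk, A.~Fan, and P.~Koutris.
$\kappa$-Join: Combining vertex covers for parallel joins.
arXiv:2603.10177, 2026.

\bibitem{h60}
J.~H. Halton.
On the efficiency of certain quasi-random sequences of points in evaluating
multi-dimensional integrals.
\emph{Numerische Mathematik}, 2:84--90, 1960.

\bibitem{hyt19}
X.~Hu, K.~Yi, and Y.~Tao.
Output-optimal massively parallel algorithms for similarity joins.
\emph{ACM Transactions on Database Systems}, 44(2):6:1--6:36, 2019.

\bibitem{ks17}
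B.~Ketsman and D.~Suciu.
A worst-case optimal multi-round algorithm for parallel computation of
conjunctive queries.
In \emph{PODS}, pages 417--428, 2017.

\bibitem{kst22}
B.~Ketsman, D.~Suciu, and Y.~Tao.
A near-optimal parallel algorithm for joining binary relations.
\emph{Logical Methods in Computer Science}, 18(2):6:1--6:22, 2022.
arXiv:2011.14482.

\bibitem{kbs16}
P.~Koutris, P.~Beame, and D.~Suciu.
Worst-case optimal algorithms for parallel query processing.
In \emph{ICDT}, pages 8:1--8:18, 2016.

\bibitem{rt96}
G.~Rote and R.~F. Tichy.
Quasi-Monte-Carlo methods and the dispersion of point sequences.
\emph{Mathematical and Computer Modelling}, 23(8--9):9--23, 1996.

\bibitem{t20}
Y.~Tao.
A simple parallel algorithm for natural joins on binary relations.
In \emph{ICDT}, pages 25:1--25:18, 2020.

\end{thebibliography}

\end{document}
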